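\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\Mor}{\mathtt{Morse}}

\begin{document}

\begin{frontmatter}

\title{Uniqueness Results for Graph Clustering: Morse Clustering with Motifs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Strazzeri and S\'anchez-Garc\'ia escaped Kleinberg's impossibility theorem by weakening Consistency to Monotonic Consistency. They asked which algorithms other than their Morse Clustering satisfy the new axioms, and whether Morse Clustering can be characterised. We classify all graph clustering algorithms that are invariant under scaling and relabelling, Monotonic Consistent, Refinement Consistent in Kleinberg's sense, and continuous, meaning that very long edges do not disturb the clustering of the parts they join. On inputs without ties, these algorithms are in bijection with families of \emph{motifs}. Each one scans the edges by increasing length, and cuts an edge exactly when both its ends are already connected to a motif. None of the five axioms can be dropped. If we replace invariance under relabelling by the requirement that the possible outputs be the partitions without singletons, exactly one algorithm remains: Morse Clustering, with the vertices ordered by the distance to their nearest neighbour. Neither a number of clusters nor a scale is part of the input.
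\end{abstract}

\end{frontmatter}

\section*{Introduction}

A clustering algorithm receives the pairwise distances between some objects and divides the objects into groups. The axiomatic approach tries to decide how this should be done by listing desirable properties and finding the algorithms that have them. Its best known result is negative: Kleinberg \cite{kleinberg} proved that no algorithm satisfies Scale Invariance, Richness and Consistency.

The positive results that followed are mostly of two kinds. Uniqueness theorems single out an algorithm, usually Single Linkage, after changing the problem so that the algorithm is told the number of clusters or returns a whole hierarchy. Possibility theorems weaken an axiom and exhibit some algorithm that satisfies the new list. Neither kind explains how an algorithm with no preferred scale should decide for itself where to cut the data.

Strazzeri and S\'anchez-Garc\'ia \cite{ssg} proved a possibility theorem that stays particularly close to Kleinberg's setting, and carried that setting over to sparse graphs. Their axiom, \emph{Monotonic Consistency}, requires the output to be preserved only when the distances are stretched and shrunk through one increasing function. Their algorithm, \emph{Morse Clustering}, returns the basins of a discrete flow, which depends on an arbitrary labelling of the points. They close by asking which other algorithms satisfy their axioms, and whether there is a uniqueness theorem for Morse Clustering.

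In this article, we obtain such a theorem as part of a complete classification. We keep Scale Invariance and Monotonic Consistency, and add three properties. The first is that the names of the points are irrelevant. The second is Kleinberg's \emph{Refinement Consistency}: making a clustering more pronounced may split its clusters, but never merges them. The third, \emph{Continuity}, says that a very long edge has no more influence on the parts it joins than an absent one.

None of these axioms mentions a flow, a threshold or a greedy procedure. Nevertheless, we prove that they are satisfied by the following algorithms and by no others (Theorem~\ref{thm:classification}).
\begin{quote}
\emph{Fix a family of connected graphs, called motifs. Cut an edge $e$ if, in the graph of edges shorter than $e$, each end of $e$ lies in a component that contains a motif. Return the connected components of what is left.}
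\end{quote}
The motifs specify the least amount of structure that can support a cluster. Once they are chosen, the axioms determine both the number of clusters and the cluster of every point. Taking all trees on $m$ vertices as motifs gives the familiar notion of a minimum cluster size, while stars and cliques give rules that are sensitive to density. The richest member of the family has a single edge as its motif. It is the Morse Clustering of \cite{ssg}, with the labelling no longer arbitrary but dictated by the data.

\textit{Related work.} Zadeh and Ben-David \cite{zadeh} characterise Single Linkage when the number of clusters is given, using an axiom about minimum spanning trees. Ackerman, Ben-David and Loker \cite{ackerman} characterise linkage-based algorithms, also with that number given. Carlsson and M\'emoli \cite{cm10} characterise Single Linkage among hierarchical methods. Kuroda et al.\ \cite{kuroda} recently showed that the direct hierarchical analogues of Kleinberg's axioms have uncountably many solutions. Further possibility results appear in \cite{cohenaddad,willson}, and a continuity axiom for graph clustering quality functions appears in \cite{laarhoven}.

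The closest precedent for our theorem is the classification of excisive clustering functors by Carlsson and M\'emoli \cite{cm13}, to whom the idea of parametrising algorithms by test objects is due. Their test objects are metric spaces and so carry a scale; imposing Scale Invariance in their framework leaves only degenerate schemes. To our knowledge, ours is the first classification with a non-degenerate answer for scale-invariant algorithms that return a single partition and choose the number of clusters.

We do not claim the algorithms themselves as new. For a single edge we obtain the components of the nearest-neighbour graph. These form the watershed cut of the graph \cite{cousty} and the first level of FINCH \cite{finch}; see \cite{bertrand} for the link between watersheds and discrete Morse theory. For trees on $m$ vertices we obtain a greedy forest algorithm \cite{ikk}, whose size test also underlies runt pruning \cite{stuetzle} and HDBSCAN \cite{hdbscan}. Filtering a watershed by an increasing attribute during Kruskal's algorithm is standard in mathematical morphology \cite{najman}. Our contribution is the proof that the axioms allow nothing else.

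\textit{Overview of results.} Section~\ref{sec:axioms} states the axioms and derives the operations on graphs that they permit. Section~\ref{sec:morse} defines Morse Clustering with motifs, identifies its flow (Lemma~\ref{lem:flow}) and verifies the axioms (Theorem~\ref{thm:possibility}). Section~\ref{sec:classification} proves the converse (Theorem~\ref{thm:classification}). It also contains an impossibility result that needs no Richness axiom (Corollary~\ref{cor:impossibility}), the uniqueness theorem for Morse Clustering (Theorem~\ref{thm:uniqueness}), and a version for Kleinberg's setting of complete graphs (Corollary~\ref{cor:sets}). The independence of the axioms is shown in \ref{app:independence}.

\section{Axioms for Graph Clustering}\label{sec:axioms}
We first fix the setting and the axioms. We then record the ways in which an input can be altered while keeping control of the output.

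\subsection{Five axioms}\label{sec:five}
All graphs are finite, simple and undirected, and subgraphs need not be induced. A \emph{network} $N=(G,d)$ is a connected graph $G=(V,E)$ together with distinct positive edge lengths $d(e)$. As in \cite{kleinberg,ssg}, the triangle inequality is not required. A \emph{clustering algorithm} is a map $F$ that assigns to every network, on any finite vertex set $V$, a partition $F(N)$ of $V$. We do not assume that clusters induce connected subgraphs. Ties are excluded throughout, so for an algorithm that also accepts ties, our results describe its behaviour on the inputs that have none.

We write $N[S]$ for the network induced on $S\subseteq V$, provided it is connected, and $\cP|_S$ for the partition of $S$ induced by a partition $\cP$ of $V$. An edge is \emph{internal} for $\cP$ if its ends lie in one cluster, and \emph{external} otherwise. A partition \emph{refines} $\cP$ if each of its clusters lies in a cluster of $\cP$.

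Let $(G,d)$ and $(G,d')$ be networks. We call $d'$ a \emph{$\cP$-transformation} of $d$ if $d'\le d$ on internal edges and $d'\ge d$ on external edges. A continuous map $\eta\colon[0,\infty)\to[0,\infty)$ with $\eta(0)=0$ is \emph{expansive} if $\eta(x)-\eta(y)\ge x-y$ whenever $x\ge y$. Following \cite{ssg}, $d'$ is a \emph{$\cP$-monotonic transformation} of $d$ if, for some expansive $\eta$,
\[
d'(e)=\begin{cases}\eta^{-1}(d(e))&\text{if $e$ is internal,}\\ \eta(d(e))&\text{if $e$ is external.}\end{cases}
\]
Such a $d'$ is a $\cP$-transformation which preserves the order of the internal edges, and that of the external edges. Our axioms are the following.
\begin{itemize}
\item \textbf{Isomorphism Invariance}: A length-preserving isomorphism from $N$ to $N'$ carries $F(N)$ to $F(N')$.
\item \textbf{Scale Invariance}: $F(G,\alpha d)=F(G,d)$ for all $\alpha>0$.
\item \textbf{Monotonic Consistency}: If $\cP=F(G,d)$ and $d'$ is a $\cP$-monotonic transformation of $d$, then $F(G,d')=\cP$.
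\item \textbf{Refinement Consistency}: If $\cP=F(G,d)$ and $d'$ is a $\cP$-transformation of $d$, then $F(G,d')$ refines $\cP$.
\item \textbf{Continuity}: Let $H$ be a graph with distinct edge lengths, not necessarily connected. There is a number $L=L(H)$ such that, if a network $N$ is obtained from $H$ by adding edges longer than $L$, then $F(N)$ induces the partition $F(S)$ on every component $S$ of $H$.
\end{itemize}

Kleinberg's Consistency demands $F(G,d')=\cP$ for every $\cP$-transformation, and so implies the third and fourth axioms. The usual objection to it is that a $\cP$-transformation can reveal subclusters. Refinement Consistency allows the algorithm to report them, and Monotonic Consistency says that monotonic transformations reveal none.

In terms of the similarities $1/d(e)$, an absent edge has weight zero, and Continuity concerns the limit in which some weights tend to zero. For instance, it says that a sufficiently remote outlier does not affect how the other points are grouped. The bound $L$ may depend on $H$ in any way.

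\begin{remark}
Continuity does not ask that different components of $H$ be placed in different clusters. Together with Scale Invariance, that would split every two-point network, and it follows from Theorem~\ref{thm:classification} that all clusters would then be singletons.
\end{remark}

When we choose a \emph{long} length, we mean one exceeding all lengths already fixed and the finitely many relevant bounds $L$. New lengths are always chosen so as to avoid ties. For the rest of Section~\ref{sec:axioms}, $F$ satisfies the last four axioms; Isomorphism Invariance is not used.

\subsection{Atoms and cells}
\begin{definition}
A network $N$ is an \emph{atom} if $F(N)=\{V\}$. The \emph{cells} of $N$ are the vertex sets of the components of the spanning subgraph formed by the internal edges of $F(N)$. Two cells are \emph{adjacent} if an edge joins them.
\end{definition}

Every cluster is a union of cells, and adjacent cells lie in different clusters. On a complete graph, cells and clusters coincide.

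\begin{lemma}\label{lem:ordinal}
If $(G,d)$ is an atom, and $d'$ orders the edges in the same way as $d$, then $(G,d')$ is an atom.
\end{lemma}
\begin{proof}
Choose an increasing piecewise linear bijection $\varphi$ of $[0,\infty)$, with finitely many pieces, such that $\varphi(d'(e))=d(e)$ for all $e$. Let $c>0$ be its least slope. Then $\eta(x)=\varphi(x/c)$ is expansive and $c\,d'(e)=\eta^{-1}(d(e))$. Hence $c\,d'$ is a $\{V\}$-monotonic transformation of $d$, and $F(G,d')=F(G,c\,d')=\{V\}$.
\end{proof}

\begin{lemma}\label{lem:cells}
Let $\cP=F(N)$. Then:
\begin{itemize}
\item[(i)] $N[A]$ is an atom for every cell $A$;
\item[(ii)] if $S$ is a union of cells inducing a connected graph, then $F(N[S])$ refines $\cP|_S$;
\item[(iii)] if $A$ and $B$ are adjacent cells, then $F(N[A\cup B])=\{A,B\}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Apply the $\cP$-monotonic transformation given by $\eta(x)=\lambda x$, with $\lambda$ large, and multiply all lengths by $\lambda$. The internal lengths are unchanged, the external ones are multiplied by $\lambda^2$, and the output is still $\cP$. Continuity, with $H$ the graph of internal edges, gives $F(N[A])=\cP|_A=\{A\}$.

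(ii) The edges leaving $S$ are external. Make them long. The new output refines $\cP$ by Refinement Consistency, and induces $F(N[S])$ on $S$ by Continuity.

(iii) By (ii), $\cQ=F(N[A\cup B])$ refines $\{A,B\}$, so $A$ is a union of cells of $N[A\cup B]$. By (i), and by (ii) applied to that network, $\{A\}=F(N[A])$ refines $\cQ|_A$. Thus $A$ is a cluster of $\cQ$, and likewise $B$.
\end{proof}

\subsection{Changing the graph}
The consistency axioms compare lengths on a fixed graph. Continuity allows us to change the graph as well.

\begin{lemma}\label{lem:surgery}
Let $\cP=F(N)$. Suppose that the network $N'$ is obtained from $N$ by shortening or inserting internal edges, and lengthening or deleting external edges. Then $F(N')$ refines $\cP$.
\end{lemma}
\begin{proof}
Add the inserted edges to $N$, and the deleted edges to $N'$, all with long lengths. By Continuity, neither output changes. The two networks now have the same graph, and the second is a $\cP$-transformation of the first.
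\end{proof}

\begin{lemma}\label{lem:two}
Let $N=(G,d)$ and $F(N)=\{A,B\}$, where $G[A]$ and $G[B]$ are connected.
\begin{itemize}
\item[(i)] Give the edges of $G[A]$ and $G[B]$ any distinct lengths, and join the two graphs by a single edge in any position. If this edge is long enough, the output refines $\{A,B\}$.
\item[(ii)] Suppose that no non-atom has a one-vertex cell. Let $G^+\supseteq G[A]$ be a connected graph whose vertex set $A^+$ is disjoint from $B$. Then the missing vertices and edges of $G^+$ can be added to $N$, with arbitrarily large lengths, so that the output is $\{A^+,B\}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) If the chosen edge $e$ is not in $G$, add it with a long length, which does not change the output. Let $\ell$ be the length of $e$. Delete all other external edges, and give the internal edges $\varepsilon$ times their prescribed lengths. For all small $\varepsilon>0$, Lemma~\ref{lem:surgery} applies. Dividing all lengths by $\varepsilon$ gives the required network, with $e$ of length $\ell/\varepsilon$.

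(ii) Add the missing edges one at a time, each with a long length, so that each has at least one end already present. By Continuity, a step does not change the partition of the vertices already present. If the step brings in a new vertex, that vertex has exactly one neighbour. It cannot form a cell by itself, so it joins the cluster of that neighbour.
\end{proof}

\section{Morse Clustering with Motifs}\label{sec:morse}
In this section we define the algorithms of the classification, relate them to the Morse flow of \cite{ssg}, and show that they satisfy the axioms.

\subsection{Motifs and critical edges}
A \emph{motif family} $\cM$ is a set of isomorphism classes of connected graphs, none of which is a subgraph of another. It may be empty or infinite. A connected graph is \emph{mature} if it contains a motif as a subgraph.

For a network $N$ and $t>0$, let $N_t$ be the spanning subgraph formed by the edges of length strictly less than $t$. Let $C_t(v)$ be the component of $N_t$ containing $v$. We regard it as a graph, which has only edges shorter than $t$.

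\begin{definition}\label{def:morse}
An edge $uv$ of length $t$ is \emph{critical} if $C_t(u)$ and $C_t(v)$, which may coincide, are both mature. The clusters of $\Mor_\cM(N)$ are the vertex sets of the components left after all critical edges are removed.
\end{definition}

\begin{example}\label{ex:motifs}
Write $K_n$ for the complete graph on $n$ vertices.
\begin{enumerate}
\item (Degenerate) The empty family always gives one cluster. The family $\{K_1\}$ always gives the partition into singletons.
\item (Edge) For $\cM=\{K_2\}$, the edges kept are those joining a vertex to its nearest neighbour.
\item (Size) If $\cM$ consists of all trees on $m$ vertices, a component is mature when it has at least $m$ vertices. On the path with successive lengths $1,4,2,6,5,3$, the clusters have sizes $2,2,3$ for $m=2$ and sizes $4,3$ for $m=3$. There is one cluster for $m\ge4$.
\item (Density) If the motif is a star with $k$ leaves, a component is mature when one of its points has $k$ neighbours at the current scale. Cliques and cycles give other notions of cohesion. For these, the output is not determined by the minimum spanning tree.
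\end{enumerate}
\end{example}

To compute $\Mor_\cM$ we sort the edges and test one component for maturity after inserting each edge. For the size and star families this takes time $\mathcal O(|E|\log|E|)$.

\subsection{Morse flow}
The algorithm \texttt{SiR-Morse} of \cite{ssg} uses a total order on the vertices. Each vertex follows its shortest edge if this leads to a greater vertex, and stays put otherwise. The clusters are the basins of this flow. The same rule makes sense in the presence of loops and parallel edges.

Suppose that $G$ is mature and $K_1\notin\cM$. Let $h(v)$ be the largest $t$ for which $C_t(v)$ is not mature, and call $C_{h(v)}(v)$ the \emph{plateau} of $v$. If $w$ is a vertex of this plateau, then $C_t(w)=C_t(v)$ for $t\ge h(v)$. So $h$ is constant on each plateau, and the plateaus partition $V$.

\begin{lemma}\label{lem:flow}
Contract the edges of every plateau, and keep all other edges. Order the plateaus so that smaller values of $h$ are greater, breaking ties arbitrarily. The basins of \texttt{SiR-Morse} on this graph are the clusters of $\Mor_\cM(N)$.
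\end{lemma}
\begin{proof}
The edge of length $h(v)$ is the shortest edge that meets the plateau of $v$ without belonging to it. Call it the \emph{exit} of the plateau. An edge $uv$ is non-critical exactly when $d(uv)\le\max\{h(u),h(v)\}$, that is, when it is a plateau edge or an exit. The exit of a plateau $\Pi$ leads to a plateau $\Pi'$ with $h(\Pi')\le h(\Pi)$. If the inequality is strict, the flow follows it. If not, it is either a loop or the common exit of two plateaus, and in the latter case the smaller of the two follows it. Hence the flow edges are exactly the exits that are not loops.
\end{proof}

For $\cM=\{K_2\}$ the plateaus are single vertices, and $h(v)$ is the distance from $v$ to its nearest neighbour. Thus $\Mor_{\{K_2\}}$ is \texttt{SiR-Morse} with the vertices labelled in order of decreasing $h$.

\subsection{A possibility theorem for every motif family}
The \emph{pieces at level $t$} are the components of $N_t$ after its critical edges have been removed. For large $t$ they give the clusters. We call $N$ \emph{unimodal} if no $N_t$ has two mature components.

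\begin{lemma}\label{lem:pieces}
For every network $N$ and every $t>0$:
\begin{itemize}
\item[(i)] each component of $N_t$ either has no critical edge or has only mature pieces;
\item[(ii)] distinct mature pieces at level $t$ lie in distinct clusters;
\item[(iii)] $\Mor_\cM(N)=\{V\}$ if and only if $N$ is unimodal.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The statement implies that the pieces of a mature component are mature, and that a component which is not mature has no critical edge. It holds before any edge is present, and we check that it survives the insertion of an edge $uv$ of length $t$. If $uv$ is critical, then $C_t(u)$ and $C_t(v)$ have only mature pieces, and these do not change. Otherwise we may assume that $C_t(u)$ is not mature, and so has no critical edge. If $C_t(v)$ has no critical edge, neither does the new component. If it has one, its pieces are mature, and $uv$ attaches $C_t(u)$ to one of them.

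(ii) A non-critical edge has an end in a component that is not mature. So, as $t$ grows, two mature pieces are never merged.

(iii) Two mature components of $N_t$ contain two mature pieces, and (ii) gives two clusters. Conversely, if $N$ is unimodal, each edge $e$ joining different components of $N_{d(e)}$ is non-critical. These edges form a spanning tree.
\end{proof}

\begin{theorem}\label{thm:possibility}
For every motif family $\cM$, the algorithm $\Mor_\cM$ satisfies the five axioms.
\end{theorem}
\begin{proof}
The two invariance axioms are clear. Let $\cP=\Mor_\cM(G,d)$.

(\textbf{Refinement Consistency}) Let $d'$ be a $\cP$-transformation of $d$. An external edge $e$ is critical for $d$, so both its ends lie in mature pieces at level $d(e)$. The edges of these pieces are internal, so they are still shorter than $e$ under $d'$. Hence every external edge is critical for $d'$.

(\textbf{Monotonic Consistency}) Suppose that $d'$ is moreover $\cP$-monotonic. To see that no cluster splits, it suffices to show that an internal edge $e$ which is critical for $d'$ is critical for $d$. Both ends of $e$ lie in mature pieces of $(G,d')$ at level $d'(e)$. By the previous paragraph, the edges of these pieces are internal for $\cP$. Since $d$ and $d'$ order the internal edges in the same way, these edges are shorter than $e$ under $d$ as well. So $e$ is critical for $d$.

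(\textbf{Continuity}) Let $L$ exceed every length in $H$. The pieces of $N$ at level $L$ that lie in a component $S$ of $H$ are the clusters of $\Mor_\cM(S)$. If there are several, they are all mature, and they lie in distinct clusters of $N$ by Lemma~\ref{lem:pieces}.
\end{proof}

\begin{lemma}\label{lem:range}
Suppose $K_1\notin\cM$. The outputs of $\Mor_\cM$ on a connected graph $G$ are $\{V\}$ and the partitions whose clusters all induce connected mature graphs.
\end{lemma}
\begin{proof}
No other output is possible, by Lemma~\ref{lem:pieces}(i) for large $t$. Every connected graph carries a unimodal network: list the edges so that each after the first meets an earlier one, and give them increasing lengths. This yields $\{V\}$. For a partition of the stated kind, make each cluster unimodal and the external edges longer than all others. At a level between the internal and external lengths, each cluster is a single mature piece, and Lemma~\ref{lem:pieces}(ii) applies.
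\end{proof}

\section{Classification and Uniqueness}\label{sec:classification}
We now prove the converse of Theorem~\ref{thm:possibility}. First we show that an algorithm is determined on all inputs by its behaviour on two networks joined by a long edge. Then we show that this behaviour is governed by a motif family.

\subsection{A rigidity theorem}
\begin{theorem}\label{thm:rigidity}
Let $F$ satisfy Scale Invariance, Monotonic Consistency, Refinement Consistency and Continuity. Let $\cM$ be a motif family with $K_1\notin\cM$, and suppose that:
\begin{itemize}
\item[(a)] every cell of a non-atom induces a mature graph;
\item[(b)] two disjoint mature networks joined by a single, sufficiently long edge form a non-atom.
\end{itemize}
Then $F=\Mor_\cM$.
\end{theorem}

If $\cM$ is empty, (a) says that every network is an atom, and we are done. We therefore assume $\cM\ne\emptyset$, and prove two lemmas under the hypotheses of the theorem.

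\begin{lemma}\label{lem:atoms}
A network is an atom if and only if it is unimodal.
\end{lemma}
\begin{proof}
We use induction on the number of edges, the case of a single vertex being trivial. Both properties depend only on the order of the edges (Lemma~\ref{lem:ordinal}), so we may assume that the longest edge $e$ is long. If $N-e$ is connected, then $F(N)=F(N-e)$ by Continuity, and $N$ is unimodal exactly when $N-e$ is.

Otherwise $N-e$ has two components. By Continuity, $N$ can be an atom only if both components are atoms. If they are, $F(N)$ is either $\{V\}$ or the partition into the two components. By (a) and (b), the latter occurs exactly when both are mature. Thus $N$ is an atom if and only if both components are atoms and at most one is mature. The same statement holds with `unimodal' in place of `atom', by definition, and this completes the induction.
\end{proof}

Knowing the atoms does not by itself tell us where a vertex lying between two clusters should go. The next lemma, which is the main step, settles this. If a group of vertices were on the wrong side, we would grow a smallest motif on it and detach it from the rest of its cluster. Together with the cluster on the other side, it would then form a unimodal network that is not an atom.

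\begin{lemma}\label{lem:ridge}
Let $N=(G,d)$ and $F(N)=\{A,B\}$, with $G[A]$ and $G[B]$ connected. Let $uv$ be an edge of length $t$, with $u\in A$ and $v\in B$. Then the component $K$ of $u$ in $N[A]_t$ is mature.
\end{lemma}
\begin{proof}
Suppose not. Let $m\ge2$ be the least number of vertices of a motif.

(\textbf{Enlarging $A$}) Let $T$ be a copy of a motif with $m$ vertices, consisting of $u$ and $m-1$ new vertices. Let $D$ be the complete graph on $A\setminus V(K)$ together with $m$ further new vertices. Then $D$ is mature. Let $G^+$ be the union of $G[A]$, $T$, $D$ and one edge from $u$ to a new vertex of $D$. Write $A^+$ for its vertex set, which is the disjoint union of $V(K)$, $V(D)$ and $V(T)\setminus\{u\}$.

By (a), no non-atom has a one-vertex cell. So Lemma~\ref{lem:two}(ii) extends $N$ to a network which induces $G^+$ on $A^+$, has output $\{A^+,B\}$, and has all new edges longer than $t$. An edge of $G[A]$ that meets $K$ without being an edge of $K$ is also longer than $t$, by the definition of $K$ and the absence of ties. Hence the least length $s$ of an edge of $G^+$ belonging to neither $K$ nor $D$ satisfies $s>t$.

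(\textbf{Changing the lengths}) Form a network $N'$ as follows.
\begin{enumerate}
\item Delete all edges between $A^+$ and $B$ except $uv$.
\item Give the edges of $T$ distinct lengths in the interval $(t,s)$.
\item Choose lengths that make $D$ unimodal (Lemma~\ref{lem:range}). Multiply these, and the lengths of the edges of $K$ and of $N[B]$, by a small $\varepsilon>0$.
\end{enumerate}
For small $\varepsilon$, the edges in the third step become shorter than $t$ and shorter than they were before. By Lemma~\ref{lem:surgery}, $F(N')$ refines $\{A^+,B\}$.

Before the multiplication by $\varepsilon$, the networks $D$ and $K$ are unimodal, the latter because it is not mature. They are atoms by Lemma~\ref{lem:atoms}, and $N[B]$ is an atom by Lemma~\ref{lem:cells}(i). Let $H$ consist of these three networks and the $m-1$ new vertices of $T$, taken as isolated vertices. After dividing its lengths by $\varepsilon$, the network $N'$ is obtained from $H$ by adding edges of length at least $t/\varepsilon$. By Scale Invariance and Continuity, for small $\varepsilon$ each of $D$, $K$ and $B$ lies in one cluster of $N'$, and hence in one cell. In particular, $B$ is a cell.

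(\textbf{Locating the cell of $u$}) By (a), every cell of $N'$ has at least $m$ vertices. Only $m-1$ vertices of $A^+$ lie outside $D$ and $K$, so every cell in $A^+$ contains $D$ or $K$. If one cell contained both, it would equal $A^+$, and $N'[A^+]$ would be an atom. But $N'[A^+]_s$ has the two mature components $D$ and $K\cup T$, contrary to Lemma~\ref{lem:atoms}. So the cell $C$ of $u$ satisfies
\[
V(K)\subseteq C\subseteq V(K)\cup V(T).
\]

(\textbf{The contradiction}) The cells $C$ and $B$ are adjacent, so $N''=N'[C\cup B]$ is not an atom, by Lemma~\ref{lem:cells}(iii). We show that it is unimodal. For $r\le t$, each component of $N''_r$ is a single vertex, a subgraph of $K$, or a component of $N'[B]_r$. Only the last kind can be mature, and at most one of them is, because $N'[B]$ is an atom. For $r>t$, the edge $uv$ is present and $K$ and $B$ lie in one component. Any other component lies in $V(T)\setminus\{u\}$, so has fewer than $m$ vertices and is not mature. Thus $N''$ is unimodal, contrary to Lemma~\ref{lem:atoms}.
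\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
Let $e$ be an edge between two cells $A$ and $B$ of a network $N$. By Lemma~\ref{lem:cells}(iii), we can apply Lemma~\ref{lem:ridge} to $N[A\cup B]$ at each end of $e$. It follows that $e$ is critical in $N$. Hence every cell $A$ is a union of clusters of $\Mor_\cM(N)$.

The network $N[A]$ is an atom, so it is unimodal, and $\Mor_\cM(N[A])=\{A\}$. By Theorem~\ref{thm:possibility}, Lemma~\ref{lem:cells}(ii) applies to $\Mor_\cM$, and shows that $\{A\}$ refines $\Mor_\cM(N)|_A$. So the cells of $N$ are exactly the clusters of $\Mor_\cM(N)$.

In particular, $F$ and $\Mor_\cM$ agree on complete graphs. Any network can be made complete by adding long edges, which changes neither output. Hence they agree everywhere.
\end{proof}

\subsection{A classification theorem for graph clustering}
\begin{theorem}[A Classification Theorem for Graph Clustering]\label{thm:classification}
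A clustering algorithm $F$ satisfies Isomorphism Invariance, Scale Invariance, Monotonic Consistency, Refinement Consistency and Continuity if and only if $F=\Mor_\cM$ for some motif family $\cM$. The family $\cM$ is uniquely determined by $F$.
\end{theorem}

We need two more lemmas, in which $F$ satisfies all five axioms. The first deals with the case excluded from Theorem~\ref{thm:rigidity}.

\begin{lemma}\label{lem:singleton}
If some non-atom has a one-vertex cell, then $F$ always returns the partition into singletons.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cells}, there is a network $N^0$ with $F(N^0)=\{B,\{w\}\}$, where $N^0[B]$ is an atom. Fix $x\in B$. By Lemma~\ref{lem:two}(i) and Isomorphism Invariance,
\begin{equation}\label{eq:pendant}
\text{$N^0[B]$ with one long pendant edge at $x$ is not an atom.}
\end{equation}
Now attach a set $W$ of $|B|+1$ new leaves to $N^0[B]$ at $x$, by long edges. By Continuity, $B$ lies in one cell, and this cell induces an atom. Suppose that the cell contains a leaf. Keep its shortest pendant edge and make its other pendant edges long, preserving their order. Lemma~\ref{lem:ordinal} and Continuity then contradict \eqref{eq:pendant}. As all leaves are adjacent to $x$, it follows that no cluster meets both $B$ and $W$.

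By Refinement Consistency, this remains true when pendant edges are lengthened. Among all ways of lengthening them, choose one whose output $\cP$ has the most clusters. Any further lengthening gives a refinement of $\cP$ with no more clusters, hence $\cP$ itself. We can therefore assign $|W|$ still larger lengths to the pendant edges in any order, and always obtain $\cP$. By Isomorphism Invariance, $\cP$ is invariant under all permutations of $W$. So $W$ is either one cluster or a union of singleton clusters.

In the first case, add long edges inside $W$ that turn it into a rescaled copy of $N^0$. The output is unchanged, so $W$ becomes a cell and $N^0$ is an atom, which is false. In the second case, join two leaves by a long edge. They become adjacent cells, so by Lemma~\ref{lem:cells}(iii) some two-vertex network is not an atom. By the invariance axioms, none is.

If an atom had an edge, we could make all edges but its shortest one long, preserving their order. Lemma~\ref{lem:ordinal} and Continuity would then give a two-vertex atom. So all cells are single vertices. Hence $F$ returns singletons on complete graphs and, by Continuity, on all graphs.
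\end{proof}

For connected graphs $X$ and $Y$, write $X\perp Y$ if some network has exactly two clusters, and these induce graphs isomorphic to $X$ and $Y$. Let $\cU$ be the class of graphs $X$ such that $X\perp Y$ for some $Y$. One might expect the ability of two graphs to stay apart to depend on the pair, for example on the product of their sizes. The second lemma shows that it is a property of each graph alone.

\begin{lemma}\label{lem:product}
Suppose that no non-atom has a one-vertex cell. Then every connected graph containing a member of $\cU$ is in $\cU$, and $X\perp Y$ for all $X,Y\in\cU$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:two}(ii) and Isomorphism Invariance, the symmetric relation $\perp$ is preserved when either graph is replaced by a connected graph containing it. This gives the first claim.

Let $X\perp X'$ and $Y\perp Y'$, and choose a connected graph $Z$ containing copies of both $X'$ and $Y'$. Then $Y\perp Z$, so there is a network $N=(G,d)$ whose two clusters induce $Y$ and $Z$. Since $G$ contains $X'$, we also have $X\perp G$.

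By Lemma~\ref{lem:cells}(i), the graph $X$ carries an atom. Join a disjoint copy of this atom, rescaled to avoid ties, to $N$ by a long edge ending in $Y$. By Lemma~\ref{lem:two}(i), no cluster of the resulting network meets both $X$ and $G$. By Continuity, its clusters are therefore $X$, $Y$ and $Z$. The first two are adjacent cells, and Lemma~\ref{lem:cells}(iii) gives $X\perp Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
One direction is Theorem~\ref{thm:possibility}. For the other, if some non-atom has a one-vertex cell then $F=\Mor_{\{K_1\}}$, by Lemma~\ref{lem:singleton}. Otherwise, let $\cM$ consist of the members of $\cU$ that are minimal under taking subgraphs. Then $K_1\notin\cM$ and, by Lemma~\ref{lem:product}, $\cU$ is the class of mature graphs.

Every cell of a non-atom is adjacent to another cell, so it induces a member of $\cU$ by Lemma~\ref{lem:cells}(iii). This is hypothesis (a) of Theorem~\ref{thm:rigidity}. Hypothesis (b) follows from Lemmas~\ref{lem:product} and \ref{lem:two}(i). Hence $F=\Mor_\cM$.

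Finally, a connected graph is mature if and only if two copies of it, joined by an edge, are the two clusters of some output. This is Lemma~\ref{lem:range} when $K_1\notin\cM$, and is clear otherwise. So $F$ determines the mature graphs, and $\cM$ consists of the minimal ones.
\end{proof}

Every set of cycles is a motif family, so there is a continuum of solutions. They share several properties that were not assumed.

\begin{corollary}\label{cor:consequences}
Let $F$ satisfy the five axioms. Then:
\begin{itemize}
\item[(i)] its clusters are connected, and depend only on the order of the edge lengths;
\item[(ii)] unless $F$ always returns singletons, $\Mor_{\{K_2\}}(N)$ refines $F(N)$ for every $N$;
\item[(iii)] $F$ is determined by the set of partitions that it can return on each graph.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) is clear from Definition~\ref{def:morse}. If $K_1\notin\cM$, the shortest edge at a vertex is never critical, which gives (ii). Part (iii) was shown at the end of the last proof.
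\end{proof}

For example, suppose we decide that the outputs other than $\{V\}$ should be the partitions into connected sets of at least $m\ge2$ vertices. By (iii) and Lemma~\ref{lem:range}, exactly one algorithm does this, namely the size rule of Example~\ref{ex:motifs}.

The classification also shows that, in the presence of Isomorphism Invariance and Continuity, Kleinberg's obstruction has nothing to do with Richness.

\begin{corollary}\label{cor:impossibility}
An algorithm satisfying Isomorphism Invariance, Scale Invariance, Consistency and Continuity either always returns one cluster or always returns singletons.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:classification}, the algorithm is some $\Mor_\cM$. Suppose that $\cM$ has a motif other than $K_1$, and join two copies of it by an edge. By Lemma~\ref{lem:range}, some lengths $d$ give one cluster and some lengths $d'$ give two. A small multiple of $d'$ is a $\{V\}$-transformation of $d$, contrary to Consistency and Scale Invariance.
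\end{proof}

\subsection{A uniqueness theorem for Morse Clustering}
We now bring back Richness, which asks that every partition be an output. It has to be relaxed, since it is already incompatible with Scale Invariance and Refinement Consistency \cite{kleinberg}. By Corollary~\ref{cor:consequences}(ii), the most we can ask of a non-degenerate solution of the five axioms is the following.
\begin{itemize}
\item \textbf{Proper Richness}: On every complete graph with at least two vertices, the outputs of $F$ are exactly the partitions without singleton clusters.
\end{itemize}
The next theorem does not assume Isomorphism Invariance. The algorithm is free to use a fixed labelling of the points, as in \cite{ssg}, and the conclusion is that it cannot make any use of it.

\begin{theorem}[A Uniqueness Theorem for Morse Clustering]\label{thm:uniqueness}
Exactly one clustering algorithm satisfies Scale Invariance, Proper Richness, Monotonic Consistency, Refinement Consistency and Continuity. It is $\Mor_{\{K_2\}}$, that is, \texttt{SiR-Morse} with the vertices labelled in order of decreasing distance to their nearest neighbour.
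\end{theorem}
\begin{proof}
The algorithm $\Mor_{\{K_2\}}$ has these properties by Theorem~\ref{thm:possibility} and Lemma~\ref{lem:range}. Conversely, let $F$ have them. We verify the hypotheses of Theorem~\ref{thm:rigidity} for $\cM=\{K_2\}$.

Completing a network with long edges does not change the output, so no network with at least two vertices has a singleton cluster. By Lemma~\ref{lem:cells}(iii), no non-atom has a one-vertex cell. This is (a).

For (b), let $X$ and $Y$ be disjoint connected graphs with edges $xx'$ and $yy'$ respectively. By Proper Richness, some network on these four vertices has output $\{\{x,x'\},\{y,y'\}\}$. Two applications of Lemma~\ref{lem:two}(ii) give a network whose two clusters induce $X$ and $Y$. Now (b) follows from Lemma~\ref{lem:two}(i).
\end{proof}

\subsection{Kleinberg's original setting}
An algorithm in Kleinberg's sense is defined only on complete networks. The first four axioms make sense for it as they stand. We call it \emph{continuous} if, once the missing entries of a partial table of distances are filled in with large values, the clustering of each connected part depends on that part alone. Formally, there should be a partition $\overline F(S)$ of each network $S$, and a bound $L(H)$ for each $H$ as in Section~\ref{sec:five}, with the following property. If a complete network $N$ is obtained from $H$ by adding edges longer than $L(H)$, then $F(N)$ induces $\overline F(S)$ on every component $S$ of $H$.

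\begin{corollary}\label{cor:sets}
Theorems~\ref{thm:classification} and \ref{thm:uniqueness} hold for algorithms defined on complete networks only.
\end{corollary}
\begin{proof}
The restriction of $\Mor_\cM$ to complete networks satisfies the axioms. Conversely, $\overline F$ extends $F$ and is determined by it, so it suffices to show that $\overline F$ inherits the axioms.

For the invariance axioms, complete the network with edges that are long both before and after relabelling or scaling. For Refinement Consistency, complete both networks with the same long edges. For Monotonic Consistency, complete the first network and apply the transformation to all its edges. Since $\eta$ and $\eta^{-1}$ are increasing bijections, the added lengths can be chosen to be long, and free of ties, in both networks. For Continuity, let $N$ be obtained from $H$ by adding edges longer than $L(H)$, and complete $N$ with edges longer than both $L(H)$ and $L(N)$. The output of $F$ on the completion equals $\overline F(N)$, and induces $\overline F(S)$ on each component $S$ of $H$.
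\end{proof}

\section{Conclusions}
Monotonic Consistency was introduced to make Kleinberg's axioms satisfiable. We have shown that, in combination with four other properties, it also determines how to cluster. The solutions are the Morse clusterings with motifs, and the only choice left to the user is which graphs are substantial enough to support a cluster. The most permissive non-degenerate choice leaves a single algorithm, and this answers the uniqueness question of \cite{ssg}.

Our proofs compare data sets of different sizes, and use lengths that violate the triangle inequality. They do not settle the corresponding questions for a fixed number of points, or for algorithms defined only on metrics. It would also be interesting to classify the solutions when Monotonic Consistency is required only for linear $\eta$. Rules that cancel a basin according to its persistence, such as the second algorithm in \ref{app:independence}, are then natural candidates.

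\appendix
\section{Five further clustering algorithms}\label{app:independence}
In this appendix we show that no axiom can be removed from Theorem~\ref{thm:classification}.

\begin{theorem}
For each of the five axioms, there is a clustering algorithm that violates it and satisfies the other four.
\end{theorem}
\begin{proof}
For the first three algorithms we change the meaning of `mature' in Definition~\ref{def:morse}, allowing it to depend on the vertices, the lengths and the level $t$. Parts (i) and (ii) of Lemma~\ref{lem:pieces}, and the proofs of Refinement Consistency and Continuity in Theorem~\ref{thm:possibility}, use only that maturity is preserved by enlarging the graph, shortening its edges and raising $t$. This holds in all three cases. In all five cases, any invariance axiom that we do not discuss is immediate.

(\textbf{Scale Invariance}) Call every graph mature at levels $t\ge1$, and none at lower levels. This is Single Linkage with threshold $1$. It satisfies Kleinberg's Consistency, and is not scale-invariant.

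(\textbf{Monotonic Consistency}) Call a graph mature at level $t$ if it has an edge shorter than $t/2$. The path with successive lengths $2,4,3$ is an atom, and the path with lengths $2,7,3$ is not. Lemma~\ref{lem:ordinal} therefore fails, and so Monotonic Consistency fails.

(\textbf{Isomorphism Invariance}) Fix two points $p$ and $q$, and call a graph mature if it contains either of them. As maturity does not involve lengths, the proof of Monotonic Consistency is unchanged. A two-vertex network is split only if its vertices are $p$ and $q$, so Isomorphism Invariance fails.

(\textbf{Refinement Consistency}) Let the clusters be the edges that are shorter than all adjacent edges, together with the remaining vertices as singletons. A monotonic transformation keeps these edges shorter than their neighbours, and every other edge keeps a shorter neighbour. So Monotonic Consistency holds. Continuity holds because a long edge cannot be selected at a vertex that already has an edge. However, on the path with lengths $1,2,3$, raising the middle length to $4$ merges two singletons.

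(\textbf{Continuity}) Let each vertex select its two shortest edges, or all its edges if it has fewer, and return the components of the selected edges. At each of its ends, an external edge is longer than two internal edges, and this remains so after a $\cP$-transformation. Hence Refinement Consistency holds. A monotonic transformation also preserves the order of the internal edges, so it leaves the selection unchanged. However, two triangles joined by a longer edge form two clusters, and a new vertex with one edge to each triangle merges them, no matter how long its edges are.
\end{proof}

\end{document}
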